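\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\DontPrintSemicolon
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Probe}{\textup{\textsc{Probe}}}
\newcommand{\Explore}{\textup{\textsc{Explore}}}

\title{Conditional Gradient Sliding with an Accuracy-Independent\\ Amortized Oracle Cost over Semialgebraic Families}
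\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-free second-order methods need few outer iterations, but the number of linear minimization oracle (LMO) calls they spend on each scaled projection grows with the accuracy. We show that this growth is not inherent when the feasible region is an unknown member of a known semialgebraic family. For example, let it be any compact subset of $\R^n$ with a semidefinite lift of size $m$, whose coefficients are arbitrary unknown reals. Then any $T$ scaled projections can be computed to relative accuracy $\eps$ with $\poly(n,m)\,(T+\log\log(1/\eps))$ exact LMO calls in expectation. The bound holds from the first call and involves no pyramidal width, curvature, strict complementarity or bit length. The additive $\log\log(1/\eps)$ term is necessary, already for planar spectrahedra. For strongly convex smooth objectives with Lipschitz Hessian, we obtain a sliding method whose numbers of derivative and LMO calls are both doubly logarithmic in $1/\eps$. These are oracle complexity results: the algorithm uses exact real arithmetic, and its computation between calls is not polynomial.
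\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\X} f(x),
\end{equation}
where $f$ is smooth and strongly convex with Lipschitz Hessian, and the compact convex set $\X\subset\R^n$ is accessible only through a \emph{linear minimization oracle} (LMO).

Near the optimum, projected Newton methods solve \eqref{eq:problem} to accuracy $\eps$ in $O(\log\log(1/\eps))$ iterations. Each iteration computes a \emph{scaled projection}, that is, it minimizes over $\X$ a convex quadratic
\begin{equation}\label{eq:q}
q(x)=\ip{c}{x-x_0}+\tfrac12\|x-x_0\|_H^2 .
\end{equation}
\emph{Sliding} methods \citep{LZ} keep the outer iteration of a projection-based method and solve its subproblems with LMO calls. The \emph{Second-order Conditional Gradient Sliding} (SOCGS) algorithm of \citet{CP} does this for Newton's method. On a polytope, under strict complementarity, its final phase takes $O(\log\log(1/\eps))$ derivative evaluations and $O(\log(1/\eps)\log\log(1/\eps))$ LMO calls.

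Giving up projections has thus had two costs. First, the LMO bound for each projection is proportional to the number of digits requested, so the guarantee is not superlinear when progress is measured in LMO calls. Second, the bounds depend on quantities that can be arbitrarily bad, namely the pyramidal width $\delta$ \citep{LJ,RS} and the radius $r$ within which the optimal face is identified. They give nothing for curved regions such as the spectrahedron, on which SOCGS was observed to perform well.

We ask whether the oracle forces these costs. Feasible regions used in practice are described by short systems of polynomial inequalities. We show that knowing the form of such a system, without its coefficients, is enough to remove both.

\subsection{Contributions and related work}

We measure a family of convex sets by its \emph{algebraic size} $(p,d)$, where $p$ counts real parameters and $d$ is a degree (Definition~\ref{def:size}). Both $p$ and $\log d$ are $\poly(n,m)$ for the family of all compact sets with a semidefinite lift of size $m$. Let $\X$ be an unknown member of a known family and let the LMO be exact. We prove three results.
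\begin{enumerate}
\item Any $T$ adaptively chosen scaled projections can be computed to relative accuracy $\eps$ with
\[
\poly(n)\,(p+1)\log d\;\bigl(T+p\log\log(1/\eps)\bigr)
\]
LMO calls in expectation (Theorem~\ref{thm:main}). Apart from a charge that is paid once for the whole sequence, the cost of a projection depends neither on the accuracy nor on the instance.
\item For Problem~\eqref{eq:problem}, this yields a method with inexact Hessians whose LMO count is within a factor $\poly(n,p,\log d)$ of its number of outer iterations. That number is $O(\log\log(1/\eps))$ plus a term that depends on $\X$ only through its diameter and on the constants of $f$ (Theorem~\ref{thm:outer}).
\item A single Euclidean projection needs $\Omega(\log\log(1/\eps))$ calls on a planar family with $p=2$ and $d=10$ (Theorem~\ref{thm:lower}). The dependence on $\eps$ in the first result is therefore optimal.
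\end{enumerate}
We count only oracle calls, as in \citet{NY}. The algorithm handles lists of exponential size, and the polynomial in $n$ has high degree. It is not a practical replacement for SOCGS.

For general compact convex sets, the reductions of \citet{GLS} and the recent methods of \citet{HWP} need a number of LMO calls that grows at least logarithmically with $1/\eps$. \citet{TT} remove polyhedrality and strict complementarity from the local quadratic rate of \citet{CP}. In their method, as in that of \citet{LCT}, the bound on the inner loop over a general set is polynomial in the inverse accuracy. \citet{HQC} prove finite termination of corrective methods for quadratics over polytopes under strict complementarity.

Exact solutions in oracle models are known for polyhedral problems, with bounds that depend on a condition number \citep{DVZ} or on the rationality of the minimizer \citep{J}. In nonsmooth optimization, \citet{CD} and \citet{GU} obtain superlinear rates in oracle calls, for sharp semismooth problems and for finite maxima of smooth functions respectively. Those rates are local. Our bound is global, uniform over the real data, and polynomial in the length of the description.

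We use several known ideas. Identifying real parameters by successive drops in dimension goes back to \citet{HS} and \citet{So}. Cuts through centerpoints of discrete sets are studied by \citet{BO}. Searching over exponents is how \citet{Re87} obtains doubly logarithmic bounds for polynomial roots. The main new step is Lemma~\ref{lem:list}, which shows that an algebraic hypersurface can nearly contain the graphs of only a bounded number of essentially different convex functions at a given scale. Its proof averages B\'ezout's theorem over a group, in the manner of the kinematic formulas of integral geometry \citep{Sa}.

\section{Preliminaries}

We write $\|x\|_H^2=\ip{x}{Hx}$ and $\Diamond=\conv\{\pm e_1,\dots,\pm e_n\}$, which has volume $2^n/n!$. The notation $\poly(n)$ stands for a quantity bounded by $Cn^C$ with an absolute constant $C$. We are given a bound $D$ on the diameter of $\X$. The support function of $\X$ is $h_\X(y)=\max_{x\in\X}\ip{y}{x}$. An LMO call at $-y$ returns a maximizer, with ties broken arbitrarily, so it gives $h_\X(y)$ and a subgradient.

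\subsection{Algebraic size}

\begin{definition}\label{def:size}
A family of nonempty compact convex sets in $\R^n$ has \emph{algebraic size} $(p,d)$, with $d\ge2$, if there are real polynomials $\chi_i(\theta,y,t)$ on $\R^p\times\R^n\times\R$, with degrees summing to at most $d$, that have the following property. For each member $\X$ there is $\theta^*\in\R^p$ such that every point $(y,h_\X(y))$ is a zero of some $\chi_i(\theta^*,\cdot,\cdot)$ that is not the zero polynomial.
\end{definition}

The algorithm knows the polynomials $\chi_i$, but not $\theta^*$ or $\X$. The $0/1$ polytopes, for example, have size $(0,2^n)$: take $t-\ip{y}{v}$ for $v\in\{0,1\}^n$.

\begin{proposition}\label{prop:size}
Let $\Phi(\theta,x,w)$, with $\theta\in\R^p$ and $w\in\R^\ell$, be a Boolean combination of sign conditions on $s$ polynomials of degree at most $e$. The nonempty compact convex sets of the form $\{x:\exists w\ \Phi(\theta,x,w)\}$ have size $(p,d)$ with $\log d=O((n+\ell)(n+p)\log(2se))$.

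In particular, $p$ and $\log d$ are $\poly(n,m)$ for the nonempty compact sets with a semidefinite lift of size $m$, that is, of the form $\{x:\exists w\ A_0+\sum_ix_iA_i+\sum_jw_jB_j\succeq0\}$ with arbitrary real symmetric $m\times m$ matrices.
\end{proposition}

\begin{proof}
The condition $t\le h_\X(y)$ reads $\exists x,w:\Phi\wedge\ip{y}{x}\ge t$. By one-block quantifier elimination \citep[Theorem 1.2]{Re92}, it is a Boolean combination of sign conditions on $(2se)^{O((n+\ell)(n+p))}$ polynomials $\chi_i(\theta,y,t)$ of degree $(2se)^{O(n+\ell)}$. Fix $\theta$. If no nonzero $\chi_i(\theta,\cdot,\cdot)$ vanished at $(y,h_\X(y))$, all signs would be constant nearby. This is impossible at a boundary point of $\{t\le h_\X(y)\}$.

For a semidefinite lift, at most $m^2$ matrices $B_j$ are needed. Take the matrix entries as parameters, and express semidefiniteness as equality to $CC^\top$ for some $C$.
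\end{proof}

The second family contains all polytopes with extension complexity at most $m$, with arbitrary real data. For suitable $m$ it contains the affine images of Birkhoff polytopes, $\ell_1$ balls, nuclear norm balls and spectrahedra.

\subsection{Scaled projections and their duals}\label{sec:dual}

Fix $\Lambda>0$ and $0<\eps\le\Lambda/16$. A \emph{request} is a triple $(x_0,c,H)$ with $x_0\in\X$, $H\succeq0$ and $\|c\|D+\|H\|D^2\le\Lambda$. An \emph{$\eps$-solution} is a point $x\in\X$ with $q(x)\le\min_\X q+\eps$, for $q$ as in \eqref{eq:q}. The relative accuracy is $\eps/\Lambda$.

To \emph{normalize} a request, substitute $x=x_0+Dx'$, divide $q$ and $\eps$ by $\Lambda$, and add $\eps I$ to $H$. The feasible set then contains $0$ and lies in the unit ball, and
\[
\|c\|\le1,\qquad \eps I\preceq H\preceq 2I,\qquad \eps\le1/16 .
\]
It suffices to solve this problem to accuracy $\eps/2$. Let $h$ be the support function of the normalized set and $\mathcal A$ the set of normalized LMO answers received so far. Define
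\[
g(y)=\tfrac12\|y+c\|_{H^{-1}}^2+h(y),\qquad
\check g(y)=\tfrac12\|y+c\|_{H^{-1}}^2+\max_{v\in\mathcal A}\ip{y}{v}.
\]
A \emph{query} at $y$ is one LMO call. It gives $g(y)$ and a subgradient, and afterwards $\check g$ lies between $g$ and the corresponding tangent plane. By the minimax theorem,
\begin{equation}\label{eq:duality}
\min_{\conv\mathcal A}q-\min_{\X}q=\min g-\min\check g .
\end{equation}
Since $0\le h(y)\le\|y\|$, we also have
\begin{equation}\label{eq:bounds}
g(y)\ge\tfrac14\|y+c\|^2,\qquad \min g\le1,\qquad \|s\|\le\|y+c\|/\eps+1\quad\text{for }s\in\partial g(y).
\end{equation}

The original support function equals $D\bigl(g(y)-\frac12\|y+c\|^2_{H^{-1}}\bigr)+\ip{y}{x_0}$. Hence every nonzero polynomial $P$ has a nonzero \emph{transform} $Q$, of degree at most $2\deg P$, with $Q(y,g(y))=P(y,h_\X(y))$ for all $y$.

\subsection{Frames and scales}

A \emph{frame} is a pair $(m,A)$ with $m\in\R^n$ and $A$ lower triangular with positive diagonal. For a frame and a \emph{scale} $\Delta>0$, put
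\[
u=\max_{\pm,i}g(m\pm Ae_i),\qquad F(z)=\frac{g(m+Az)-u}{\Delta},\qquad \check F(z)=\frac{\check g(m+Az)-u}{\Delta}.
\]
Then $F\le0$ on $\Diamond$. The frame is \emph{tight} at scale $\Delta$ if $\int e^{-F}dz\le e^{\beta_0}$. It is \emph{certified} at scale $\Delta$ if
\begin{equation}\label{eq:cert}
\check F(z)\ge e^{-\beta}\|z\|_\infty-\beta\qquad\text{for all }z\in\R^n .
\end{equation}
The constants $\beta_0,\beta=\poly(n)$ are fixed in the appendix. Once $u$ is known, \eqref{eq:cert} can be checked without queries. It implies
\begin{equation}\label{eq:gap}
\min g-\min\check g\le\beta\Delta .
\end{equation}

Let $\pi_\Delta$ be the distribution with density proportional to $e^{-g/\Delta}$. Its \emph{canonical frame} $(m^*,A^*)$ consists of its mean and the Cholesky factor of its covariance. In these coordinates we write
\[
G(z)=\frac{g(m^*+A^*z)-\min g}{\Delta},\qquad Z=\int e^{-G}dz,\qquad d\pi=Z^{-1}e^{-G}dz .
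\]
Thus $\min G=0$, and $\pi$ is log-concave with mean zero and identity covariance.

\section{The Algebraic Conditional Gradient Sliding Algorithm}

There are two obstacles to a bound that is uniform over the family.
\begin{enumerate}
\item The parameters are real, so no finite list of candidates for the optimum is available in advance. Generic queries need not reveal them, because the parameters that matter at the optimum may influence the answers only in a tiny region.
\item That region may be very thin in unknown directions. A cutting-plane method can need $\log(1/\eps)$ queries to reach it.
\end{enumerate}
We address the first by maintaining a hypothesis: an algebraic hypersurface on which the graph of $h_\X$ is supposed to lie. The hypothesis can be refuted at most $p$ times. We address the second by showing that a scale at which the hypothesis is mostly right can be reached directly, without passing through coarser scales. A bisection over the $O(\log(n/\eps))$ dyadic scales then leads to a refutation.

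\subsection{The hypothesis}

The algorithm stores a finite set $\mathcal V$ of irreducible subvarieties of $\C^p$, initially $\{\C^p\}$, and keeps it from one request to the next. For $\Gamma\in\mathcal V$, let $\chi_\Gamma$ be the product of those $\chi_i$ for which $\chi_i(\theta,\cdot,\cdot)$ is nonzero for some $\theta\in\Gamma$. As $\Gamma$ is irreducible, we can choose $\theta_\Gamma\in\Gamma$ with $\chi_\Gamma(\theta_\Gamma,\cdot,\cdot)\not\equiv0$. The hypothesis is the nonzero real polynomial
\[
P(y,t)=\prod_{\Gamma\in\mathcal V}|\chi_\Gamma(\theta_\Gamma,y,t)|^2 .
\]
A point $y$ is \emph{unexplained} if $P(y,h_\X(y))\neq0$. To \emph{update} with such a point, replace each $\Gamma$ by the irreducible components of $\{\theta\in\Gamma:\chi_\Gamma(\theta,y,h_\X(y))=0\}$.

\begin{lemma}\label{lem:update}
At most $p$ updates ever occur. The transform $Q$ of $P$ always has degree at most $M=4d^{p+1}$.
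\end{lemma}

\begin{proof}
If $\theta^*\in\Gamma$, then $\chi_\Gamma(\theta^*,y,h_\X(y))=0$ by Definition~\ref{def:size}. So $\theta^*$ always lies in a member of $\mathcal V$. The polynomial used to cut $\Gamma$ does not vanish at $\theta_\Gamma$. By B\'ezout's inequality (Appendix~\ref{app:tools}), after $j$ updates the members of $\mathcal V$ have dimension at most $p-j$ and total degree at most $d^j$. Hence $j\le p$ and $\deg P\le2d\cdot d^p$.
\end{proof}

Let $U$ be the set of $z$ with $G(z)\le R$ for which $m^*+A^*z$ is unexplained. We say that $g$ is \emph{explained at scale $\Delta$} if
\begin{equation}\label{eq:explained}
\int_U(1+\|\nabla G\|)\,d\pi\le\alpha .
\end{equation}
Here $R=O(n)$ and $\alpha=1/\poly(n)$ are fixed in Appendix~\ref{app:tools}. The weight $1+\|\nabla G\|$ measures area on the graph of $G$. It makes steep walls count, even when they lie above a set of negligible volume.

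\subsection{Reaching a scale directly}

The following three lemmas are proved in the appendix.

\begin{lemma}\label{lem:list}
There is a list of at most $M^{\poly(n)}$ frames, determined by $Q$ and $\Delta$ alone, that contains a tight frame whenever $g$ is explained at scale $\Delta$.
\end{lemma}

The length of the list does not depend on $\Delta$, on the coefficients of $Q$, or on the shape of $g$. Convexity lets us search it in logarithmically many steps.

\begin{lemma}\label{lem:probe}
There is a deterministic procedure $\Probe(\Delta)$ that makes $\poly(n)\log M$ queries and either returns a frame certified at scale $\Delta$ or fails. It does not fail if $\Delta=1$ or if $g$ is explained at scale $\Delta$.
\end{lemma}

A failure next to a success tells us where to look for a refutation.

\begin{lemma}\label{lem:explore}
Let $\eps/(4\beta)\le\Delta\le1$. Suppose that $g$ is not explained at scale $\Delta$ and that a frame certified at scale $2\Delta$ is known. There is a randomized procedure $\Explore(\Delta)$ that makes $\poly(n)(\log M+\log\log(1/\eps))$ queries and finds an unexplained point with probability at least $1/\poly(n)$.
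\end{lemma}

\begin{algorithm}[t]
\KwIn{A request $(x_0,c,H)$ and the current set $\mathcal V$.}
\KwOut{An $\eps$-solution.}
Normalize the request and set $J\leftarrow\lceil\log_2(2\beta/\eps)\rceil$\;
\While{$\Probe(2^{-J})$ fails}{
Bisect on $\{0,\dots,J\}$ to find $j$ such that $\Probe(2^{-j+1})$ succeeds and $\Probe(2^{-j})$ fails\;
Repeat $\Explore(2^{-j})$ until it finds an unexplained point $y$\;
Update $\mathcal V$ with $y$, and recompute $P$ and $Q$\;
}
\Return the minimizer of $q$ over $\conv\mathcal A$, in the original coordinates\;
\caption{Scaled projection}\label{alg:proj}
\end{algorithm}

\subsection{Complexity analysis}

\begin{theorem}[Amortized cost of projections]\label{thm:main}
Let $\X$ be an unknown member of a known family of algebraic size $(p,d)$, given by an exact LMO, and let $D$, $\Lambda$ and $\eps\le\Lambda/16$ be known. Algorithm~\ref{alg:proj} answers every request with an $\eps$-solution that is a convex combination of LMO answers. For any adaptively chosen sequence of $T$ requests, the expected total number of LMO calls is at most
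\[
\poly(n)\,(p+1)\log d\;\Bigl(T+p\log\log\frac{\Lambda}{\eps}\Bigr).
\]
\end{theorem}

\begin{proof}
We work with normalized requests. When the loop ends, a frame is certified at scale $2^{-J}$. By \eqref{eq:duality} and \eqref{eq:gap}, the output has error at most $\beta2^{-J}\le\eps/2$.

By Lemma~\ref{lem:update}, the body of the loop runs at most $p$ times over all requests. The loop condition is therefore tested at most $T+p$ times. In the body, $\Probe(1)$ succeeds and $\Probe(2^{-J})$ has failed, so the bisection finds $j$ with $O(\log J)$ probes. The failure at scale $2^{-j}$ shows that $g$ is not explained there, and the success supplies a certified frame at twice that scale. Lemma~\ref{lem:explore} applies, and the expected number of repetitions is $\poly(n)$.

Altogether the algorithm makes $\poly(n)\log M\,(T+p\log\log(1/\eps))$ queries in expectation, and $\log M=O((p+1)\log d)$.
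\end{proof}

We now return to Problem~\eqref{eq:problem}, whose minimizer we denote by $x^*$. Assume that $f$ is twice differentiable near $\X$, and that on $\X$ it satisfies $\mu I\preceq\nabla^2f\preceq LI$ and $\|\nabla f\|\le L_0$ and has an $L_2$-Lipschitz Hessian. At a point $x$, the Hessian oracle returns a matrix $H\succeq0$ with
\begin{equation}\label{eq:hess}
\|H-\nabla^2f(x)\|\le\omega\|x-x^*\| .
\end{equation}
Assumption 2 of \citet{CP} implies \eqref{eq:hess}, with their constant multiplied by $LD$.

The \emph{Algebraic Conditional Gradient Sliding} (ACGS) algorithm starts at an LMO answer. Like SOCGS, it takes the better of a first-order and a second-order step. At $x_k$ it obtains $H_k$ from the Hessian oracle and submits the requests
\[
(x_k,\nabla f(x_k),LI)\qquad\text{and}\qquad(x_k,\nabla f(x_k),H_k)
\]
to Algorithm~\ref{alg:proj}, with accuracy $\eps'=\mu\eps/(2L)$ and $\Lambda=L_0D+(L+\omega D)D^2$. The next iterate is the best of $x_k$ and the two answers.

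\begin{theorem}[Complexity of ACGS]\label{thm:outer}
Let $\X$ be as in Theorem~\ref{thm:main}, let $f$ and the Hessian oracle be as above with known constants, and let $\eps\le\Lambda/16$. Put $\bar\phi=\min\{\Lambda,\mu^3/(30(L_2+\omega))^2\}$. For an absolute constant $C$ and
\[
K=\Bigl\lceil C\Bigl(\frac L\mu\log\frac{2\Lambda}{\bar\phi}+\log\log\frac\Lambda\eps\Bigr)\Bigr\rceil,
\]
ACGS satisfies $f(x_K)-f(x^*)\le\eps$. It makes $O(K)$ value, gradient and Hessian calls, all at feasible points, and $\poly(n)(p+1)^2\log d\cdot K$ LMO calls in expectation.
\end{theorem}

The proof is in Appendix~\ref{app:outer}. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Feasible region & Derivative calls & LMO calls\\
\midrule
\citet{CP} & polytope, strict compl. & $K_{\delta,r}+\log\log\frac1\eps$ & $K_{\delta,r}+\frac{LD^2}{\mu\delta^2}\log\frac1\eps\log\log\frac1\eps$\\[2pt]
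\citet{HWP} & compact convex & $n\log\frac n\eps$ & $n^2\log n\log\frac n\eps$\\[2pt]
ACGS & algebraic size $(p,d)$ & $K_0+\log\log\frac1\eps$ & $\poly(n,p,\log d)(K_0+\log\log\frac1\eps)$\\
\bottomrule
\end{tabular}
\caption{Oracle calls for Problem~\eqref{eq:problem}, up to constants and problem scales. The term $K_{\delta,r}$ is unbounded as $\delta$ or $r$ tends to zero, whereas $K_0=\frac L\mu\log(2\Lambda/\bar\phi)$ involves neither. Computation between calls is not counted.}\label{tab}
\end{table}

\section{A Lower Bound}

For $\theta,\eta\in(0,1]$, consider the planar spectrahedron
\[
\X_{\theta,\eta}=\{(a,\eta b):\ a^2\le b\le a,\ b\ge\theta a\}.
\]
Its extreme points are $(s,\eta s^2)$ for $s\in\{0\}\cup[\theta,1]$. The polynomials $t$, $\ t-y_1-\eta y_2$, $\ t-\theta y_1-\eta\theta^2y_2$ and $4\eta y_2t+y_1^2$ show that this family has size $(2,10)$.

\begin{theorem}\label{thm:lower}
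For all small $\eps$ there is a Euclidean projection request, with $D=2$ and $\Lambda=5$, such that every randomized algorithm that returns an $\eps$-solution on each $\X_{\theta,\eta}$ makes $\Omega(\log\log(1/\eps))$ LMO calls in expectation on one of them.
\end{theorem}

\begin{proof}
Fix $\eta\le1/16$ by $\eps=\eta^4/2$, and project the point $(\eta,-\eta)$. Up to a constant, the objective is $\frac12(a-\eta)^2+\eta^2(b+b^2/2)$. Let $\theta$ range over the $N_0=\lfloor\log_8(1/\eta)\rfloor$ values $8^{-j}\ge\eta$ with $j\ge1$.

The feasible choice $(a,b)=(\eta,\theta\eta)$ has value at most $\frac32\theta\eta^3$, so an $\eps$-solution has value at most $2\theta\eta^3$. It follows that $b\le2\theta\eta$ and $|a-\eta|\le2\eta^{3/2}\le\eta/2$. Feasibility gives $b\ge\theta a\ge\theta\eta/2$. Thus no point is an $\eps$-solution for two of the instances.

A query maximizes $y_1s+\eta y_2s^2$ over $s\in\{0\}\cup[\theta,1]$. If the maximum over $[0,1]$ is attained at an endpoint, the oracle returns that endpoint for every $\theta$. Otherwise the function is a concave parabola with vertex $s_0\in(0,1)$. The oracle then returns $s_0$ if $\theta\le s_0$, returns $0$ if $\theta\ge2s_0$, and returns $\theta$ for the at most one instance in between. So every query has at most three possible answers.

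Suppose that the expected number of calls is at most $E$ on every instance. For some choice of the random seed, half of the instances finish within $2E$ calls. They end at distinct leaves of a ternary tree, so $3^{2E}\ge N_0/2$.
\end{proof}

\section*{Conclusion}

Over a semialgebraic family with a short description, and with an exact LMO, a scaled projection costs polynomially many LMO calls in the amortized sense. The accuracy enters only through one additive doubly logarithmic term, which cannot be removed. Neither the logarithmic cost per projection nor the geometric condition numbers in existing sliding methods are therefore forced by the oracle. We do not know whether the same bound can be reached with polynomial computation between calls, or with an LMO whose error is polynomial in $\eps$.

\newpage
\appendix

\paragraph{Outline.} Appendix~\ref{app:tools} collects the standard results that we use and fixes $R$ and $\alpha$. Appendices~\ref{app:list}, \ref{app:probe} and \ref{app:explore} prove Lemmas~\ref{lem:list}, \ref{lem:probe} and \ref{lem:explore}. Appendix~\ref{app:outer} proves Theorem~\ref{thm:outer}.

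\section{Notation and Standard Results}\label{app:tools}

Throughout, $n_0=2n+5$ and $N=(n+1)(n+2)/2$. We use the following facts.
\begin{enumerate}
\item[(T1)] \emph{Centerpoints} \citep{Ra}. For a finite set in $\R^{k}$, there is a point of its convex hull such that every closed halfspace containing this point contains at least a $1/(k+1)$ fraction of the set.
\item[(T2)] \emph{Log-concave distributions} \citep[Section 5]{LV}. A closed halfspace that contains the mean has probability at least $1/e$ (Gr\"unbaum's inequality). If the covariance is the identity, the marginal along any unit vector has density at most $1$.
\item[(T3)] \emph{B\'ezout's inequality} \citep{He}. If a polynomial of degree at most $k$ does not vanish identically on an irreducible variety $\Gamma$, the components of its zero set in $\Gamma$ have smaller dimension and total degree at most $k\deg\Gamma$. A system of $N$ polynomials of degree at most $k$ has at most $k^N$ isolated zeros in $\C^N$.
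\item[(T4)] \emph{Plane curves.} A nonzero $Q_1\in\R[s,t]$ of degree at most $k$ has at most $k^2$ \emph{exceptional} values of $s$, with the following property. Over an interval without exceptional values, its real zero set is a disjoint union of at most $k$ graphs of continuous functions. Each factor of $Q_1$ vanishes identically or nowhere on each graph. (Take the real roots of the resultant in $t$ of the squarefree part and its $t$-derivative, or of $Q_1$ itself if it does not involve $t$.)
\item[(T5)] \emph{Sampling} \citep{DFK,KLS}. Let a convex body in $\R^k$ be given by a membership oracle and lie between known concentric balls of radii $r_1<r_2$. A point within total variation distance $\zeta$ of uniform can be generated with a number of calls polynomial in $k$, $\log(r_2/r_1)$ and $1/\zeta$.
\end{enumerate}
The function $G$ is convex and grows at least quadratically, which justifies the integrations by parts below.

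\begin{lemma}\label{lem:G}
In the canonical frame:
\begin{enumerate}
\item[(a)] $\int e^{G/2}d\pi\le2^n$ and $\pi(G>n_0)<1/10$.
\item[(b)] $G(z)\le n_0$ for $\|z\|\le1/4$, and $1+\|\nabla G(z)\|\le4\ip{\nabla G(z)}{z}+4n_0+1$ almost everywhere.
\item[(c)] $\|z\|\le5\sqrt n\,(2n+G(z))$ for all $z$, and $|\log Z|\le\poly(n)$.
\item[(d)] There is $R=O(n)$, depending only on $n$, with $R\ge n_0$ and
\[
\int_{G>R}(1+\|\nabla G\|)(1+\|z\|)^3\,d\pi\le\frac1{4N(n+1)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $G(z^*)=0$, then $G(z^*+w/2)\le G(z^*+w)/2$. Hence $\int e^{-G/2}dz\le2^nZ$. Markov's inequality gives the second claim.

(b) Suppose $\|z\|\le1/4$ and $G(z)>n_0$. Some halfspace with $z$ on its boundary misses $\{G\le n_0\}$. By (T2) it has probability at least $1/e-1/4>1/10$, contradicting (a). For the second claim, use $n_0\ge G(w)\ge\ip{\nabla G(z)}{w-z}$ with $w=\nabla G(z)/(4\|\nabla G(z)\|)$.

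(c) Let $\lambda=1/(2n+G(z))$. The map $w\mapsto(1-\lambda)w+\lambda z$ increases $G$ by at most $1$ and has Jacobian at least $1/2$. The ball of radius $2\sqrt n$ has probability at least $3/4$, so its image has probability at least $3/(8e)>1/9$. The image therefore meets the ball of radius $3\sqrt n$, which gives $\lambda\|z\|\le5\sqrt n$. The lower bound on $Z$ follows from (b). The upper bound follows from $\frac9{10}Z\le\operatorname{vol}\{G\le n_0\}$.

(d) Integration by parts gives $\int\ip{\nabla G}{z}e^{-G/2}dz=2n\int e^{-G/2}dz$. With (a) and (b), $\int(1+\|\nabla G\|)e^{G/2}d\pi\le(8n+4n_0+1)2^n$. By (c), the integral in (d) is at most this number times $\sup_{v\ge R}(1+5\sqrt n(2n+v))^3e^{-v/2}$. Take $R$ to be a large multiple of $n$.
\end{proof}

We fix this $R$ and set
\[
\rho=5\sqrt n\,(2n+R),\qquad\alpha=\frac1{4N(n+1)(1+\rho)^3}.
\]
Note that $G(z)\le R$ implies $\|z\|\le\rho$.

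\section{Counting Frames}\label{app:list}

Let $E=\{G\le R\}\setminus U$ be the explained part of the sublevel set. We identify $\R^N$ with the triples $W=(B,b,a)$, where $B$ is lower triangular, $b\in\R^n$ and $a\in\R$. Define $\ell(z)\in\R^N$ by
\[
\ip{\ell(z)}{W}=\ip{\nabla G(z)}{Bz+b}-a .
\]
This quantity vanishes when the vector field $(Bz+b,a)$ is tangent to the graph of $G$ at $z$. The first step shows that no such field is nearly tangent on the explained part.

\begin{lemma}\label{lem:rigid}
If $g$ is explained at scale $\Delta$, then $\int_E|\ip{\ell}{W}|\,d\pi\ge\tau$ for every unit vector $W$, where $\tau=1/(2N(n+1)(1+\rho^2))$.
\end{lemma}

\begin{proof}
For a polynomial $\varphi$, integration by parts gives
\[
\int\ip{\ell}{W}\varphi\,d\pi=\int\bigl(\ip{\nabla\varphi}{Bz+b}+(\tr B-a)\varphi\bigr)\,d\pi .
\]
For $\varphi=1$, $\varphi=z_i$ and $\varphi=z_iz_j-\mathbf 1_{i=j}$, the right-hand side is $\tr B-a$, $b_i$ and $B_{ij}+B_{ji}$ respectively. Let $I=\int|\ip{\ell}{W}|(1+\|z\|^2)\,d\pi$. Since $B$ is triangular, all entries of $B$ and $b$ are at most $I$ in absolute value, and $|a|\le(n+1)I$. Hence $I\ge1/(N(n+1))$.

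The integrand of $I$ is at most $(1+\|\nabla G\|)(1+\|z\|)^3$. By Lemma~\ref{lem:G}(d) and \eqref{eq:explained}, the sets $\{G>R\}$ and $U$ each contribute at most $1/(4N(n+1))$. The rest comes from $E$, where $\|z\|\le\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $\mathbb G$ be the $N$-dimensional group of maps $\gamma(z,s)=(m+Az,\,s+s_0)$ of $\R^{n+1}$, where $(m,A)$ is a frame and $s_0\in\R$. Put $Q_\Delta(y,s)=Q(y,\Delta s)$. For $\zeta=(\zeta_1,\dots,\zeta_N)\in(\R^{n+1})^N$, consider the system
\begin{equation}\label{eq:system}
Q_\Delta(\gamma\zeta_i)=0,\qquad i=1,\dots,N,
\end{equation}
in the unknown $\gamma$. For a Borel set $\mathcal O\subseteq\mathbb G$, define
\[
\mathfrak m(\mathcal O)=\int_{[-2\rho,2\rho]^{N(n+1)}}\#\{\gamma\in\mathcal O\text{ solving }\eqref{eq:system}\}\,d\zeta .
\]
This measure depends only on $Q$ and $\Delta$. We show that its total mass is bounded, and that it has substantial mass near the canonical frame of any explained function.

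\emph{Total mass.} The complex solutions $(\gamma,\zeta)$ with $\det A\neq0$ are parametrized by $\gamma$ and the $N$ points $\gamma\zeta_i$ of the hypersurface $Q_\Delta=0$. They form a variety of dimension at most $N+Nn$, which is the dimension of the space of $\zeta$. So for $\zeta$ outside a proper algebraic set, there are finitely many solutions with $\det A\ne0$. They are isolated zeros of $N$ polynomials of degree at most $M$, and by (T3) there are at most $M^N$ of them. Therefore
\[
\mathfrak m(\mathbb G)\le M^N(4\rho)^{N(n+1)} .
\]

\emph{Mass near the canonical frame.} Suppose that $g$ is explained at scale $\Delta$. Let $\gamma^*\in\mathbb G$ have frame $(m^*,A^*)$ and $s_0=\min g/\Delta$. Then $Q_\Delta(\gamma^*(z,G(z)))=0$ for $z\in E$. Write $u_W(z,s)=((I+B)z+b,\,s+a)$, and let
\[
\mathcal U=\{u_W:\|W\|_\infty<1/(100N)\},\qquad\mathcal U_0=\{u_W:\|W\|_\infty\le1/(200N)\}.
\]
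For $u_W\in\mathcal U_0$ and $z_1,\dots,z_N\in E$, define
\[
\Phi(W,z_1,\dots,z_N)=\bigl(u_W(z_i,G(z_i))\bigr)_{i=1}^N\in[-2\rho,2\rho]^{N(n+1)} .
\]
If $\Phi(W,z_1,\dots,z_N)=\zeta$, then $\gamma^*u_W^{-1}$ solves \eqref{eq:system}. Different preimages of $\zeta$ give different solutions, because $W$ and $\zeta$ determine the $z_i$. The map $\Phi$ is Lipschitz between spaces of equal dimension, so the area formula gives
\[
\mathfrak m(\gamma^*\mathcal U_0^{-1})\ge\int|\det D\Phi| .
\]

Write the $i$-th component of $\Phi$ as $(\xi_i,s_i)$. Then $d\xi_i=(I+B)\,dz_i+dB\,z_i+db$, and
\[
ds_i-\ip{\nabla G(z_i)}{(I+B)^{-1}d\xi_i}=-\ip{\ell(z_i)}{\mathcal T(dW)},
\]
where $\mathcal T(B',b',a')=((I+B)^{-1}B',(I+B)^{-1}b',a')$. The map $\mathcal T$ preserves triangularity, and its singular values are at least $1/2$. Consequently
\[
|\det D\Phi|=\det(I+B)^N\,|\det\mathcal T|\,|\det(\ell(z_1),\dots,\ell(z_N))|\ge2^{-N(n+1)}|\det(\ell(z_1),\dots,\ell(z_N))| .
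\]
The last absolute value is the product over $i$ of the distances from $\ell(z_i)$ to the span of the earlier vectors. Each distance is at least $|\ip{\ell(z_i)}{W_i}|$ for a unit vector $W_i$ orthogonal to that span. Integrating over $z_N,\dots,z_1$ in turn and using Lemma~\ref{lem:rigid}, we find that its $\pi^N$-integral over $E^N$ is at least $\tau^N$. Since $dz\ge Z\,d\pi$, Lemma~\ref{lem:G}(c) yields
\[
\mathfrak m(\gamma^*\mathcal U_0^{-1})\ge(100N)^{-N}2^{-N(n+1)}(Z\tau)^N\ge\mathfrak m_0,
\]
for a constant $\mathfrak m_0=e^{-\poly(n)}$ that depends only on $n$.

\emph{The list.} Go through a fixed enumeration of the rational points of $\mathbb G$. Keep $\gamma$ if $\mathfrak m(\gamma\,\mathcal U^{-1})\ge\mathfrak m_0$ and $\gamma\,\mathcal U^{-1}$ is disjoint from the corresponding sets of the points kept earlier. At most $\mathfrak m(\mathbb G)/\mathfrak m_0\le M^{\poly(n)}$ points are kept. For each kept point, with frame $(m,A)$, put $(m,A/5)$ on the list.

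Suppose again that $g$ is explained. As $\mathcal U$ is open and $\mathcal U_0\subset\mathcal U$ is compact, some rational $\gamma'\in\gamma^*\mathcal U$ satisfies $\gamma'\mathcal U^{-1}\supseteq\gamma^*\mathcal U_0^{-1}$. This set has mass at least $\mathfrak m_0$, so it meets $\gamma\,\mathcal U^{-1}$ for some kept $\gamma$. Thus $\gamma\in\gamma^*\mathcal U\,\mathcal U^{-1}\mathcal U$.

Elements of $\mathcal U$ have $\|B\|,\|b\|\le0.01$. So in canonical coordinates, the frame $(m',A')$ of $\gamma$ satisfies $\|m'\|\le0.04$ and $\|A'-I\|\le0.04$. It follows that $m'+A'\Diamond/5$ lies in the ball of radius $1/4$, and that $\det(A'/5)\ge6^{-n}$. By Lemma~\ref{lem:G}(b), the listed frame has $\int e^{-F}dz\le e^{n_0}6^nZ$. We fix $\beta_0=\poly(n)$, with $\beta_0\ge n+3$, so that this is at most $e^{\beta_0}$. The listed frame is then tight.
\end{proof}

\section{The Procedure \textsc{Probe}}\label{app:probe}

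Set
\[
\rho_0=e^{\beta_0+1}n!,\qquad\lambda=\frac1{2\rho_0},\qquad\beta=2\log\rho_0+1 .
\]

\begin{lemma}\label{lem:tight}
A tight frame satisfies $F(z)\ge\lambda\|z\|_\infty-\beta+1$ for all $z$.
\end{lemma}

\begin{proof}
On $\frac12(z+\Diamond)$, which has volume $1/n!$, we have $F\le F(z)/2$. Tightness gives $F(z)\ge-2\log(e^{\beta_0}n!)=3-\beta$. This proves the claim for $\|z\|_\infty\le2\rho_0$.

If $F(z)\le1$, then $F\le1$ on $\conv(\Diamond\cup\{z\})$, which has volume at least $\|z\|_\infty/n!$. Tightness then gives $\|z\|_\infty\le\rho_0$. So $F>1$ wherever $\|z\|_\infty=2\rho_0$. Since $F(0)\le0$, convexity gives $F(z)\ge\lambda\|z\|_\infty$ for $\|z\|_\infty\ge2\rho_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Take the list of Lemma~\ref{lem:list} and add the frame $(-c,A)$ with $AA^\top=H$. At scale $1$ this frame has $u<3$ and $F(z)\ge\frac12\|z\|^2-3$, so it is tight. The list therefore contains a tight frame in both cases of the lemma.

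\emph{Step 1: searching the list.} The function $\Psi(m,A)=u/\Delta-\log\det A$ is convex on the convex set of frames. Its value and a subgradient cost $2n$ queries. Moreover,
\[
\log\int e^{-F}dz=\Psi(m,A)+\log\int e^{-g/\Delta}dy .
\]
Evaluate $\Psi$ at a centerpoint $w$ of the remaining candidates, obtaining a subgradient $s$. Discard every candidate $w'$ with $\ip{s}{w'-w}\ge0$. Such a candidate has $\Psi(w')\ge\Psi(w)$, and by (T1) at least a $1/N$ fraction is discarded. After $\poly(n)\log M$ steps, no candidate is left. Select the best frame evaluated. It is at least as good as every listed frame, so it is tight if one of them is.

\emph{Step 2: collecting cuts.} Work in the selected frame, on the cube $\mathcal K=\{\|z\|_\infty\le2\beta/\lambda\}$. For each of the $2n$ functions $F_1(z)=F(z)\pm\lambda z_i$, run the center of gravity method from $\mathcal K$. That is, query the centroid $z_t$ of the current polytope and keep the halfspace $\ip{s_t}{z-z_t}\le0$, where $s_t$ is the subgradient of $F_1$. Stop if $s_t=0$, or once the volume is below that of $\Diamond/(\beta+1)$. By (T2) this takes $\poly(n)$ queries. Finally, return the frame if \eqref{eq:cert} holds, and fail otherwise.

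Suppose that the frame is tight, and write $\check F_1(z)=\check F(z)\pm\lambda z_i$. By Lemma~\ref{lem:tight}, $F_1\ge1-\beta$ everywhere. We claim that $\check F_1\ge-\beta$ on $\mathcal K$. This is clear if some $s_t=0$. Otherwise, suppose $\check F_1(w)<-\beta$ with $w\in\mathcal K$. Since $\check F_1\le1$ on $\Diamond$, we have $\check F_1<1-\beta$ on $(\beta w+\Diamond)/(\beta+1)\subseteq\mathcal K$. But $\check F_1(z)\ge F_1(z_t)+\ip{s_t}{z-z_t}$, so no point of this set was ever cut. This contradicts the final volume.

Combining the $2n$ bounds gives $\check F(z)\ge\lambda\|z\|_\infty-\beta$ on $\mathcal K$. On the boundary of $\mathcal K$ the right-hand side equals $\lambda\|z\|_\infty/2$. As $\check F(0)\le0$, convexity gives $\check F(z)\ge\lambda\|z\|_\infty/2$ outside $\mathcal K$. Since $\lambda/2\ge e^{-\beta}$, \eqref{eq:cert} holds.
\end{proof}

\section{The Procedure \textsc{Explore}}\label{app:explore}

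Set
\[
\alpha'=\frac{\alpha}{800\,n_0(R+n_0)},\qquad\eta=\frac{\alpha\Delta}{4000\,n_0M^2}.
\]
The procedure draws $y_0$ and $y_1$ independently from approximations of $\pi_\Delta$, and queries both. It then draws a \emph{target} $t$ uniformly from $[g(y_0)-n_0\Delta,\ g(y_0)+R\Delta]$ and searches for height $t$ on the ray from $y_0$ through $y_1$. It succeeds if any point that it queries is unexplained.

\subsection{Sampling}

\begin{lemma}\label{lem:sample}
Given a frame certified at scale $2\Delta$, we can sample from $\pi_\Delta$ within total variation distance $\alpha'/4$ using $\poly(n)$ queries.
\end{lemma}

\begin{proof}
Form $F$ with this frame and the scale $\Delta$. Then $F\le0$ on $\Diamond$ and $F(z)\ge2e^{-\beta}\|z\|_\infty-2\beta$. For an integer $k\ge2\beta$, consider the convex body
\[
\{(z,w)\in\R^n\times\R^k:\ \|w\|\le1-F(z)/k\}.
\]
It contains the ball of radius $1/\sqrt n$ about the origin and lies in a ball of radius $e^{\beta}\poly(n,k)$. A membership test costs one query.

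The $z$-marginal of the uniform distribution on this body has density proportional to $(1-F/k)_+^k$. This function lies between $e^{-F}(1-F^2/k)$ and $e^{-F}$. So the marginal is within total variation distance $\mathbb E[F^2]/k$ of the desired law. Since $-2\beta\le\min F\le0$, Lemma~\ref{lem:G}(a) gives $\mathbb E[F^2]\le\poly(n)$. Choose $k=\poly(n)$ large enough and apply (T5).
\end{proof}

\subsection{Searching a ray}

Let $y(s)=y_0+s(y_1-y_0)/\|y_1-y_0\|$ for $s\ge0$, and put $\varphi(s)=g(y(s))$ and $Q_1(s,t)=Q(y(s),t)$. The function $\varphi$ is strictly convex. Its \emph{increasing branch} is the part to the right of its minimizer on $[0,\infty)$.

Call a target $t\le\min g+R\Delta$ \emph{good} if every height in $[t-\eta,t+\eta]$ is attained on the increasing branch, at an unexplained point. These points may fill only a tiny interval. The next lemma finds one of them, or another unexplained point on the way.

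\begin{lemma}\label{lem:ray}
There is a search that makes $O(\log(nM)+\log\log(1/\eps))$ queries and has the following property. If $Q_1\not\equiv0$, $g(y_0)\le\min g+n_0\Delta$ and $t$ is good, it queries an unexplained point with probability at least $1/2$.
\end{lemma}

\begin{proof}
We describe the search under the stated hypotheses. In other cases it is stopped when its budget is used up or a step is undefined.

Let $s^*$ be the point of the increasing branch with $\varphi(s^*)=t$. By \eqref{eq:bounds}, $s^*<S:=5R$, and $\varphi$ is Lipschitz on $[0,S]$ with constant $L'=8R/\eps$. One query decides whether a given $s\ge0$ satisfies $s\le s^*$: this holds exactly when $\varphi(s)\le t$ or the returned slope is negative.

Let $\sigma=1/(4M)$, and consider the levels $t_j=t+\eta(1+\sigma)^j$ for $j\ge0$, up to the first one that exceeds $t+L'S$. Let $\mathcal S$ consist of $0$ and $S$, the exceptional values of $Q_1$ in $[0,S]$, and the roots in $[0,S]$ of each $Q_1(\cdot,t_j)$ that is not identically zero. Then
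\[
|\mathcal S|=O\bigl(M^2\log(L'S/\eta)\bigr),\qquad L'S/\eta\le\poly(n)M^2/\eps^2 .
\]
Between consecutive points of $\mathcal S$, the zero set of $Q_1$ consists of at most $M$ disjoint graphs. Each graph either coincides with a line at height $t_j$ or avoids it. So each graph lies in one band $[t_j,t_{j+1}]$, below $t_0$, or above the last level.

By bisection, find the least $b\in\mathcal S$ with $b>s^*$. By a second bisection, find the least integer $i\ge0$ with $b-2^i\eta/L'\le s^*$. Both fit in the stated budget. If $i=0$, query $y(b)$. Here $t<\varphi(b)\le t+\eta$, so this point is unexplained.

If $i\ge1$, query $y(s)$ for a uniformly random $s\in(b-2^{i-1}\eta/L',\,b)$. This interval is contained in $(s^*,b)$ and has at least half of its length. It remains to show that explained points fill at most a quarter of $(s^*,b)$.

Since $t$ is good, an explained point $s\in(s^*,b)$ has $\varphi(s)>t_0$. So $(s,\varphi(s))$ lies on one of at most $M$ graphs, each contained in one band. Suppose $s_1<s_2$ lie in $(s^*,b)$ and $\varphi(s_1),\varphi(s_2)$ are in the same band. Convexity and $\varphi(s^*)=t$ give
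\[
\frac{s_1-s^*}{s_2-s^*}\ge\frac{\varphi(s_1)-t}{\varphi(s_2)-t}\ge\frac1{1+\sigma},
\]
so $s_2-s_1\le\sigma(b-s^*)$. The explained points therefore have total length at most $M\sigma(b-s^*)=(b-s^*)/4$.
\end{proof}

\subsection{The success probability}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
The number of queries is bounded by Lemmas~\ref{lem:sample} and \ref{lem:ray}. We show that the procedure succeeds with probability at least $\alpha'$ when $y_0$ and $y_1$ have law exactly $\pi_\Delta$. The sampling errors reduce this by at most $\alpha'/2$. Let $z_0$ and $z_1$ be the canonical coordinates of $y_0$ and $y_1$.

Since \eqref{eq:explained} fails, Lemma~\ref{lem:G}(b) shows that $\pi(U)>\alpha/(8n_0+2)$ or
\begin{equation}\label{eq:wall}
\int_U\ip{\nabla G(z)}{z}_+\,d\pi>\alpha/8 .
\end{equation}
In the first case $y_1$ is unexplained with probability at least $\alpha'$. Assume \eqref{eq:wall} from now on.

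\emph{Choosing the origin of the ray.} Fix $z$. By (T2) and Lemma~\ref{lem:G}(a), with probability at least $1/e-1/10>1/4$ we have both $\ip{\nabla G(z)}{z_0}\le0$ and $G(z_0)\le n_0$. Hence
\begin{equation}\label{eq:origin}
\mathbb E\Bigl[\mathbf 1_{G(z_0)\le n_0}\int_U\ip{\nabla G(z)}{z-z_0}_+\,d\pi(z)\Bigr]\ge\alpha/32 .
\end{equation}

\emph{Choosing its direction.} Fix $z_0$ with $G(z_0)\le n_0$. For a unit vector $w$, put $\psi(r)=G(z_0+rw)$. The direction of $z_1-z_0$ has density $\nu(w)=Z^{-1}\int_0^\infty r^{n-1}e^{-\psi(r)}dr$ on the sphere. For $r'\in[(1-1/n_0)r,\,r]$, convexity gives $\psi(r')\le\psi(r)+1$, and also $(r')^{n-1}\ge r^{n-1}/2$. Integrating over this interval,
\[
Z^{-1}r^ne^{-\psi(r)}\le6n_0\,\nu(w)\qquad\text{for all }r>0 .
\]
Let $\lambda(z_0,w)=\int_0^\infty\mathbf 1_U(z_0+rw)\,\psi'(r)_+\,dr$. This is the measure of the heights in $[0,R]$ that $\psi$ attains on its increasing branch at unexplained points. In polar coordinates around $z_0$,
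\[
\int_U\ip{\nabla G}{z-z_0}_+\,d\pi=\iint\mathbf 1_U\,\psi'(r)_+\,Z^{-1}r^ne^{-\psi(r)}\,dr\,dw\le6n_0\int\lambda(z_0,w)\,\nu(w)\,dw .
\]
With \eqref{eq:origin}, the expectation of $\mathbf 1_{G(z_0)\le n_0}\lambda$ over the random ray is at least $\alpha/(192n_0)$.

\emph{Choosing the target.} Let $Q^*$ be the transform of the product of the nonzero polynomials $\chi_i(\theta^*,\cdot,\cdot)$. It has degree at most $M$ and vanishes on the graph of $g$. For almost every $y_0$, neither $Q(y_0,\cdot)$ nor $Q^*(y_0,\cdot)$ is identically zero, so $Q_1$ and $Q_1^*(s,t)=Q^*(y(s),t)$ are nonzero.

Apply (T4) to $Q_1Q_1^*$. Between its at most $4M^2$ exceptional values, the graph of $\varphi$ is one of its branches, and $Q_1$ vanishes on that branch identically or nowhere. So the heights of the increasing branch split into intervals, with at most $5M^2$ finite endpoints, each entirely explained or entirely unexplained. An unexplained height in $[\min g,\min g+R\Delta]$ is a good target unless it is within $\eta$ of an endpoint. The good targets in this range therefore have measure at least $\Delta\lambda-10M^2\eta$.

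When $G(z_0)\le n_0$, the target is drawn from an interval of length $(R+n_0)\Delta$ that contains this range. The hypotheses of Lemma~\ref{lem:ray} thus hold with probability at least
\[
\frac1{R+n_0}\Bigl(\frac{\alpha}{192n_0}-\frac{\alpha}{400n_0}\Bigr)\ge2\alpha' .
\]
The search then succeeds with probability at least $1/2$.
\end{proof}

\section{The Outer Method}\label{app:outer}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
Both requests are valid, since $\|H_k\|\le L+\omega D$. Let $\phi_k=f(x_k)-f(x^*)$. This sequence is nonincreasing and $\phi_0\le\Lambda$. Suppose $\phi_k>\eps$.

\emph{Global convergence.} The first model is an upper bound for $f-f(x_k)$. By strong convexity, its value at $x_k+\frac\mu L(x^*-x_k)$ is at most $-\frac\mu L\phi_k$. Therefore
\[
\phi_{k+1}\le(1-\mu/L)\phi_k+\eps'\le\bigl(1-\mu/(2L)\bigr)\phi_k .
\]
After $O(\frac L\mu\log(2\Lambda/\bar\phi))$ iterations, $\phi_k\le\max\{\eps,\bar\phi/2\}$.

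\emph{Local convergence.} Suppose $\eps<\phi_k\le\bar\phi$. Put $L_3=L_2+\omega$ and $s=\sqrt{2\phi_k/\mu}$. Then $\|x_k-x^*\|\le s$ and $L_3s\le\mu/2$, so $H_k\succeq\frac\mu2I$. Let $q$ be the second model, $\hat x$ its minimizer over $\X$, and $x^+$ the answer to that request.

We have $\|\nabla q(x^*)-\nabla f(x^*)\|\le L_3s^2$. Adding the optimality conditions of $\hat x$ and $x^*$ gives $\|\hat x-x^*\|\le2L_3s^2/\mu\le s$. Strong convexity of $q$ gives $\|x^+-\hat x\|^2\le4\eps'/\mu\le s^2$. Hence $\|x^+-x_k\|\le3s$.

For every $x\in\X$,
\[
|f(x)-f(x_k)-q(x)|\le\tfrac{L_2}6\|x-x_k\|^3+\tfrac{\omega s}2\|x-x_k\|^2 .
\]
Apply this at $x^+$ and at $x^*$, and use $q(x^+)\le q(x^*)+\eps'$. We obtain
\[
\phi_{k+1}\le\eps'+5L_3s^3\le\tfrac12\eps+\tfrac12\phi_k^{3/2}\bar\phi^{-1/2}.
\]
So either $\phi_{k+1}\le\eps$ or $\phi_{k+1}/\bar\phi\le(\phi_k/\bar\phi)^{3/2}$. Starting from $\phi_k\le\bar\phi/2$, the gap reaches $\eps$ within $O(\log\log(\Lambda/\eps))$ further iterations.

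Finally, apply Theorem~\ref{thm:main} with $T=2K$ and accuracy $\eps'$. Since $\log\log(\Lambda/\eps')=O(K)$, the bound on the LMO calls follows.
\end{proof}

\end{document}
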